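# Adaptive Takenaka–Malmquist series converge uniformly at the rate of best approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the poles of a Takenaka–Malmquist (TM) system can be fitted to a given function so that no Lebesgue constant enters the uniform error. For every bounded analytic function on the disk, we find one pole sequence such that, for all $n$, the error of the $n$th partial sum is at most an absolute constant times the best uniform rational approximation error of degree $\lfloor n/8\rfloor$. For every real continuous function on the circle, we prove the corresponding bound with best trigonometric approximation of order $\lfloor cn\rfloor$, and we show that the rational bound fails in this class. Consequently, every continuous periodic density has a TM estimator whose bias tends to zero uniformly. The poles depend on the function, and the results are existence theorems.

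**Keywords:** TM system; best rational approximation; uniform convergence; Blaschke product; TM estimator

## 1. Introduction

TM systems are the classical orthonormal systems of rational functions on the circle [1]. Q. Chen, T. Qian, Y. Li, W. Mai and X. Zhang [2] used them to estimate densities. The bias of their estimator is the error of a TM partial sum, which they control by a theorem of V. N. Rusak [2, Proposition 2.1]. If the $r$th derivative of an analytic function is Hölder continuous and has bounded variation on the circle, then suitable poles, chosen for each $n$, give uniform error $O(n^{-r-1}\ln^3n)$.

A. A. Pekarskii and E. A. Rovba [3] studied uniform approximation of Stieltjes functions by such projections. The closest general result known to us is due to Pekarskii [4]. For a continuous function on a segment and each $n$, he found $n$ poles for which the projection error exceeds the best rational error by at most a logarithmic factor depending on that error and on the modulus of continuity. G. Mnatsakanyan [5] treated almost everywhere convergence for prescribed poles. M. S. Ackermann, S. Reiter and L. N. Trefethen [6] compared best $L^2$ and $L^\infty$ rational approximants numerically.

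These results suggest a question. *Does every function have its own TM series, all of whose partial sums are as good as best approximants in the uniform norm?* We answer it up to constant factors in the error and the degree. For bounded analytic functions, the series competes with rational approximation. In particular, Rusak's logarithms and his Hölder condition can be removed. For real continuous functions, it competes with trigonometric approximation, but in general not with rational approximation. The positive result for continuous functions is an analogue of the Pál–Bohr theorem (see [7]), with a choice of poles in place of a change of variable.

Both proofs add poles whose purpose is to create cancellation. In the analytic case we find them by a topological argument. Applying Borsuk's theorem to Blaschke products is an idea of S. D. Fisher and C. A. Micchelli [8]. Here the equations are imposed at equal steps of arc length along error curves that move with the poles. In the continuous case we choose random signs scale by scale, in the spirit of B. S. Kashin and of G. Kozma and A. Olevskiĭ [7].

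Section 2 collects the basic estimates. Section 3 treats analytic functions, and Section 4 treats continuous functions and densities.

## 2. Takenaka–Malmquist system and basic estimates

Let $\mathbb T=\partial\mathbb D$, and let $\|\cdot\|$ be the norm of $L^\infty(\mathbb T)$. The letters $C,c$ denote positive absolute constants. Write $p_z(\zeta)=(1-|z|^2)/|\zeta-z|^2$ and $d\omega_z=p_z(e^{it})\,dt/2\pi$. Let $P_+$ be the orthogonal projection of $L^2(\omega_0)$ onto $H^2$, and let $P_-=I-P_+$. We extend $P_\pm u$ harmonically to $\mathbb D$.

Put $b_a(z)=(z-a)/(1-\bar az)$. For $|a|=1$, this means the constant $-a$. Given $a_0=0$ and $a_1,a_2,\ldots\in\mathbb D$, the TM system and its partial sums are
$$
e_k=\frac{\sqrt{1-|a_k|^2}}{1-\bar a_kz}\prod_{j<k}b_{a_j},\qquad L_nf=\sum_{k=0}^n\langle f,e_k\rangle e_k .
$$
With $e_{-k}=\bar e_k$, the symmetric sum of a real function is $S_nf=2\operatorname{Re}L_nf-\langle f,1\rangle$.

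For a finite Blaschke product $V$, let $P_V$ be the orthogonal projection onto $K_V=H^2\ominus VH^2$, and set $T_Vu=P_+(\bar Vu)$. Then $L_n=P_V$ for $V=b_{a_0}\cdots b_{a_n}$, and
$$
P_+u-P_Vu=V\,T_Vu,\qquad T_{VW}=T_VT_W,\qquad T_VP_+=T_V. \tag{2.1}
$$
On $\mathbb T$ we have
$$
|V'|=\sum_{V(a)=0}p_a,\qquad |\partial_t\ln p_a(e^{it})|\le \frac2{1-|a|}, \tag{2.2}
$$
where zeros are counted with multiplicity. The Cauchy formula gives a unimodular function $\kappa_z$ such that
$$
Du(z):=(1-|z|^2)(P_+u)'(z)=\int u\kappa_z\,d\omega_z,\qquad (1-|z|^2)^2|(P_+u)''(z)|\le4\|u\|. \tag{2.3}
$$

For $f\in H^\infty$, let $R_n(f)$ be the uniform distance from $f$ to the rational functions of degree at most $n$ without poles in $\overline{\mathbb D}$. It is attained, by a normal family argument. Each such rational function lies in some $K_B$ with $\deg B=n+1$ and $B(0)=0$.

**Lemma 2.1.** *Let $\zeta\in\mathbb T$, $0<y\le1$ and $z=(1-y)\zeta$. For $u\in L^\infty$,*
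$$
|P_Vu(\zeta)-P_+u(z)+V(\zeta)T_Vu(z)|\le\sqrt{y|V'(\zeta)|}\,\|u\|.
$$

*Proof.* The kernel of $P_V$ is $k(w)=(1-V(\zeta)\overline{V(w)})/(1-\zeta\bar w)$, and $\|k\|_2^2=|V'(\zeta)|$. The expression to be bounded is the integral of $uk\cdot y\zeta\bar w/(1-z\bar w)$. The last factor has squared $L^2$ norm $y/(2-y)\le y$. □

**Lemma 2.2.** *Let $\|w\|\le1$, $0<y\le h\le1$ and $\delta>0$. Suppose that*
$$
\Big|\int_x^{x+s}w(e^{it})\,dt\Big|\le K|s|\,(y/|s|)^\delta\qquad(y\le|s|\le h).
$$
*Then $|P_+w((1-y)e^{ix})-P_+w((1-h)e^{ix})|\le C(1+K/\delta)$.*

*Proof.* The kernel $(1-(1-y)e^{-is})^{-1}$ differs from $\mathbf 1_{|s|>y}/(is)$ by a function of norm at most $C$ in $L^1(-\pi,\pi)$. It remains to bound $\int_{y<|s|<h}w(e^{i(x+s)})\,ds/s$, which is done by integration by parts. □

The next lemma is the standard trace estimate for Hankel operators; see [9].

**Lemma 2.3.** *Suppose that $Vu\in H^\infty$ and $\deg V\le d$. Then $P_-u$ maps each circle $|z|=r\le1$ to a curve of length at most $2\pi d\|u\|$, and $\|P_-u\|\le\pi d\|u\|$.*

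*Proof.* The matrix $(\hat u(-i-j-1))_{i,j\ge0}$ has rank at most $d$ and norm at most $\|u\|$. Sum its singular value decomposition along antidiagonals. This writes $\sum_{l\ge1}l\hat u(-l)z^{l-1}$ as $\sum_{k\le d}s_k\phi_k\psi_k$, where $0\le s_k\le\|u\|$ and $\phi_k,\psi_k$ are unit vectors of $H^2$. Its $H^1$ norm is therefore at most $d\|u\|$, which bounds the length. The second claim follows because $P_-u$ has mean zero. □

From now on, $\chi(x)=x|x|$ for $x\in\mathbb C$.

**Lemma 2.4.** *Let $\beta_1,\beta_2,\ldots$ be Blaschke factors with $\rho_k=\beta_k(z)>0$. Let $\|H\|\le1$ and $d_k=\int H\beta_1\cdots\beta_k\,d\omega_z$. Then*
$$
\sum_{k\ge1}|\chi(d_k)-\chi(d_{k-1})|\le6,\qquad \int|\beta_k-1|\,d\omega_z\le C(1-\rho_k^2)^{3/4}.
$$

*Proof.* By conformal invariance, take $z=0$. If $a$ is the zero of $\beta_k$, then $1-\rho_k\beta_k=(1-|a|^2)/(1-\bar a\zeta)$, and $\beta_k-\rho_k$ is $\zeta$ times this function, up to a unimodular constant. Bessel's inequality for the TM system gives
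$$
d_k-\rho_kd_{k-1}=\sqrt{1-\rho_k^2}\,c_k,\qquad d_{k-1}-\rho_kd_k=\sqrt{1-\rho_k^2}\,c_k',
$$
with $\sum|c_k|^2\le1$ and $\sum|c_k'|^2\le1$. Adding and subtracting, we obtain $d_k^2-d_{k-1}^2=c_k^2-c_k'^2$ and $|d_k-d_{k-1}|\le|c_k-c_k'|$. The first claim now follows from $|\chi(x)-\chi(x')|\le|x^2-x'^2|+|x-x'|^2$.

For the second claim, integrate
$$
|\beta_k-1|\le\frac{2(1-|a|)}{|1-\bar a\zeta|}\le2\Big(\frac{1-|a|}{|1-\bar a\zeta|}\Big)^{3/4}. \qquad\square
$$

## 3. Adaptive Takenaka–Malmquist sums

### 3.1. Approximation properties

The following theorem is our main result.

**Theorem 3.1.** *For every $f\in H^\infty$ there is a complete TM system such that*
$$
R_n(f)\le\|f-L_nf\|\le C\,R_{\lfloor n/8\rfloor}(f)\qquad\text{for all }n\ge0.
$$

Thus the partial sums are uniformly bounded, and they converge uniformly when $f$ belongs to the disk algebra. If only one degree is of interest, an arbitrarily small proportion of extra poles is enough.

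**Theorem 3.2.** *Let $f\in H^\infty$, $n\ge0$ and $m\ge1$. There are $k\le n+m$ and parameters $a_1,\ldots,a_k$ such that*
$$
\|f-L_kf\|\le\Big(1+4\pi\,\frac{n+m+1}{m}\Big)R_n(f).
$$

Pekarskii proved that $f^{(r+1)}\in H^1$, for an integer $r\ge0$, implies $R_n(f)=O(n^{-r-1})$; see [10] and [11, Chapter 10]. The functions in Rusak's theorem satisfy this hypothesis. Hence Theorem 3.1 sharpens Proposition 2.1 and Theorem 2.3 of [2] as follows.

**Corollary 3.3.** *If $f^{(r+1)}\in H^1$, then one parameter sequence gives $\|f-L_nf\|=O(n^{-r-1})$. If $f$ is real on $\mathbb T$ and $(P_+f)^{(r+1)}\in H^1$, then one parameter sequence gives $\|f-S_nf\|=O(n^{-r-1})$.*

### 3.2. A principle for the choice of parameters

Let $X=\overline{\mathbb D}^{\,\mathbb N}$, with points $\alpha=(\alpha_1,\alpha_2,\ldots)$. Consider a continuous function on $X$ that depends on finitely many coordinates. We say that it has *type $k$* if, whenever $|\alpha_i|=|\lambda|=1$, replacing $\alpha_i$ by $\lambda\alpha_i$ multiplies it by $\bar\lambda$ for $i\le k$ and leaves it unchanged for $i>k$. An example is $\int g\,\overline{b_{\alpha_1}\cdots b_{\alpha_k}}\,d\omega_0$ with $g\in L^1$.

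A *constraint* of type $k$ is an inequality $|G(\alpha)|\le\varepsilon$, where $G$ is a scalar function of type $k$. A family of such constraints has *cost at most $\kappa(\alpha)$* if every finite subfamily admits finitely many scalar functions of type $k$, called tests, with two properties:

- at each $\alpha$, at most $\kappa(\alpha)$ tests are nonzero;
- the subfamily holds at every common zero of the tests.

When families of the same type are combined, their costs add pointwise.

**Lemma 3.4.** *Let $0=k_{-1}<k_0<k_1<\cdots$. For each $j\ge0$, let a family of constraints of type $k_j$ have cost at most $m_j=k_j-k_{j-1}$. Then some $\alpha\in X$ satisfies all the constraints.*

*Proof.* By compactness, it suffices to treat finitely many constraints, of types $k_0,\ldots,k_J$. Replace the tests $\phi_1,\phi_2,\ldots$ of type $k_j$ by the $m_j$ functions $\sum_l l^\nu\phi_l$, $0\le\nu<m_j$. At most $m_j$ tests are nonzero at any point, so by the Vandermonde determinant the common zeros are unchanged.

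On $S^2=\overline{\mathbb D}/\mathbb T$, form a line bundle from $\overline{\mathbb D}\times\mathbb C$ by identifying $(a,w)$ with $(\lambda a,\bar\lambda w)$ for $|a|=|\lambda|=1$. The section $\bar a$ has one nondegenerate zero, so the Chern class of the bundle generates $H^2(S^2;\mathbb Z)$.

Our functions are sections of line bundles over a finite product of these spheres. Its cohomology ring is $\mathbb Z[x_1,x_2,\ldots]/(x_i^2)$, and type $k$ corresponds to the Chern class $x_1+\cdots+x_k$. If the sections had no common zero, the Euler class of the direct sum would vanish [12]. But this class is
$$
\prod_{j\le J}(x_1+\cdots+x_{k_j})^{m_j},
$$
in which $x_1\cdots x_{k_J}$ has a positive coefficient. □

The *length* of a finite list $G_1,\ldots,G_p$ in a normed space will mean the length of the polygon $0,G_1,\ldots,G_p,0$.

**Lemma 3.5.** *Let all functions below be scalar and of the same type.*

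1. *If the list $(G_\nu(\alpha))_\nu$ has length at most $\Lambda(\alpha)$, then the constraints $|G_\nu|\le\varepsilon/2$ have cost at most $\Lambda/\varepsilon$.*
2. *Suppose that each row of an array $(G_{s,\nu}(\alpha))$ has length at most $\Lambda'(\alpha)$. Suppose also that the list of rows has length at most $\Lambda(\alpha)$ in the maximum norm. Then the constraints $|G_{s,\nu}|\le\varepsilon$ have cost at most $\Lambda\Lambda'/\varepsilon^2$.*

*Proof.* Consider a scalar or vector list, with $G_0=G_{p+1}=0$. Parametrize its polygon by arc length:
$$
\gamma(\sigma)=\sum_{i=0}^p(G_{i+1}-G_i)\min\Big\{1,\frac{(\sigma-\sigma_i)_+}{|G_{i+1}-G_i|}\Big\},\qquad \sigma_i=\sum_{l<i}|G_{l+1}-G_l|.
$$
Terms with $G_{i+1}=G_i$ are zero. For fixed $\sigma$, this function is continuous in $\alpha$ and has the given type.

At each $\alpha$, at most $\Lambda/\varepsilon$ of the samples $\gamma(\varepsilon),\gamma(2\varepsilon),\ldots$ are nonzero. By compactness, all but finitely many vanish identically. Every $G_i$ is within $\varepsilon/2$ of a sample or of zero. This proves (1).

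For (2), sample the list of rows. Each sample is a convex combination of rows and zero, so its entries form a list of length at most $\Lambda'$. Apply (1) to each sample. Samples that vanish at $\alpha$ contribute no cost there. □

### 3.3. Proofs of the theorems

**Proof of Theorem 3.2.** Write $f=r+R_n(f)g$, where $g\in H^\infty$, $\|g\|\le1$, $r\in K_B$, $B(0)=0$ and $\deg B=n+1$. Put $\Theta=Bb_{\alpha_1}\cdots b_{\alpha_m}$, $u=\bar\Theta g$ and $d=n+m+1$. We claim that
$$
\text{the constraints } |P_-u(z)|\le\varepsilon\quad(z\in\mathbb D)\quad\text{have cost at most }4\pi d/\varepsilon. \tag{3.1}
$$

Finitely many points $z$ lie inside some circle $|z|=\rho<1$. On that circle, the functions $P_-u$ are equicontinuous as $\alpha$ varies. By the maximum principle, it is enough to impose $|P_-u|\le\varepsilon/2$ on a sufficiently fine finite subset of the circle. Listed in circular order, these values have length at most $4\pi d$, by Lemma 2.3. So (3.1) follows from Lemma 3.5.

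Take $\varepsilon=4\pi d/m$ and apply Lemma 3.4. For the resulting $\alpha$,
$$
\|f-P_\Theta f\|=R_n(f)\,\|u-P_-u\|\le(1+\varepsilon)R_n(f).
$$
Coordinates $\alpha_i\in\mathbb T$ contribute only constant factors to $\Theta$ and are discarded. □

**Proof of Theorem 3.1.** The lower bound is immediate. For the upper bound, we insert the poles in blocks of doubling size and control every intermediate sum.

*Step 1. The blocks.* Put $k_j=2^{j+1}-1$ and $\epsilon_j=R_{2^j-1}(f)$. Write $f=r_j+\epsilon_jg_j$, where $g_j\in H^\infty$, $\|g_j\|\le1$, $r_j\in K_{B_j}$, $B_j(0)=0$ and $\deg B_j=2^j$. For $\alpha\in X$, set
$$
U_j=\prod_{k_{j-1}<i\le k_j}b_{\alpha_i},\qquad\Theta_j=\prod_{l=0}^jB_lU_l,\qquad u_j=\bar\Theta_jg_j.
$$
Then $\deg\Theta_j<2^{j+2}$ and $T_{\Theta_j}f=\epsilon_jP_+u_j$. The function $u_j$ depends continuously on $\alpha$ in $L^2$.

Fix $j$ and let $Q=B_{j+1}U_{j+1}$. Label its $N=2^{j+2}$ factors $b_{c_1},\ldots,b_{c_N}$, in a way independent of $\alpha$, and put $y_i=1-|c_i|$. We impose three families of constraints involving a constant $M\ge1$. The constants in Steps 2–4 do not depend on $M$.

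*Step 2. Constraints at the end of a block.* The family $(\mathrm A_j)$ is
$$
|P_-u_j(z)|\le M\qquad(z\in\mathbb D).
$$
It has type $k_j$. As in (3.1), its cost is at most $4\pi N/M$.

*Step 3. Constraints at large scales.* Let
$$
v=\frac{P_-(\bar Qu_j)}{\max\{|P_-(\bar Qu_j)|,\,M+2\}}\quad\text{on }\mathbb T.
$$
Then $\|v\|\le1$, and $v$ is $L^2$-continuous in $\alpha$.

Let $h\in\{2^{-1},2^{-2},\ldots\}$, and let $\ell\ge3$ be an integer with $y=2^\ell h\le1/2$. Take $\lceil2^{\ell/8}/y\rceil$ equally spaced points on the circle $|z|=1-y$, and fix one of them, $z$. For $y_i\le4h$, let $\beta_i$ be the unimodular multiple of $b_{c_i}$ with $\beta_i(z)>0$. In particular, $\beta_i=1$ when $y_i=0$.

For $h\le t\le2h$ and $0\le\nu\le N$, define
$$
W_{t,\nu}=\prod_{y_i<t}\beta_i\prod_{\substack{t\le y_i<2t\\ i>\nu}}\beta_i,\qquad
G(t,\nu)=\chi\big(D(W_{t,\nu}v)(z)\big)-\chi\big(Dv(z)\big).
$$
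Divide $[1,2]$ into $N+1$ equal consecutive intervals $\Delta_s$. Let $G_{s,\nu}$ be the mean of $G(t,\nu)$ over $t\in h\Delta_s$.

At a given $\alpha$, the function $G(t,\nu)$ is continuous in $\alpha$ for all but finitely many $t$. By dominated convergence, $G_{s,\nu}$ is continuous, and it has type $k_{j+1}$. The family $(\mathrm B_j)$ consists of the constraints
$$
|G_{s,\nu}|\le M2^{-\ell/4},
$$
for all $h,\ell,z,s,\nu$.

To bound its cost, first let $\nu$ decrease from $N$ to $0$. The product $W_{t,\nu}$ then gains at most one factor at a time. By (2.3), Lemma 2.4 and $|G|\le2$, each row of $(G_{s,\nu})$ has length at most $10$.

Next, inserting or deleting $\beta_i$ changes $G$ by at most $2\int|\beta_i-1|\,d\omega_z$, and $G=0$ for the empty product. Between rows $s$ and $s+1$, the factor $\beta_i$ can be inserted or deleted only if $y_i$ or $y_i/2$ lies in $h(\Delta_s\cup\Delta_{s+1})$. For each $i$, this happens for boundedly many $s$. By Lemma 2.4, the list of rows therefore has length at most
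$$
\Lambda_z=C\sum_{y_i\le4h}\big(1-|b_{c_i}(z)|^2\big)^{3/4}.
$$
If $\theta$ is the angular distance between $z$ and $c_i$, then $1-|b_{c_i}(z)|^2\le Cy_iy/(y^2+\theta^2)$. Summing over the chosen points of the circle gives
$$
\sum_z\Lambda_z\le C2^{\ell/8}\sum_{y_i\le4h}(y_i/y)^{3/4}.
$$
By Lemma 3.5(2), the total cost of $(\mathrm B_j)$ is at most
$$
\frac C{M^2}\sum_{i=1}^N\ \sum_{h\ge y_i/4}(y_i/h)^{3/4}\sum_{\ell\ge3}2^{\ell/2+\ell/8-3\ell/4}\le\frac{CN}{M^2}.
$$

*Step 4. Constraints at small scales.* Fix a continuous nondecreasing function $\varphi$ that equals $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. For a dyadic subinterval $I=[x_I,x_I+|I|)$ of $[0,2\pi)$, identified with an arc, set
$$
\mu(I)=\sum_{y_i>0}\varphi(y_i/|I|)\,\omega_{c_i}(I),\qquad
\hat u_I(\xi)=\int_0^1u_j\big(e^{i(x_I+|I|s)}\big)e^{-i\xi s}\,ds .
$$
The weight $\mu(I)$ has type $0$. The family $(\mathrm C_j)$, of type $k_j$, is
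$$
\big|(\sqrt{\mu(I)}-1)_+\,\chi(\hat u_I(\xi))\big|\le M,
$$
for all $I$ and all $\xi\in\mathbb R$.

The function $\chi(\hat u_I)$ vanishes at $\pm\infty$. By Plancherel's theorem, its variation is at most $2\|\hat u_I\|_2\|\hat u_I'\|_2\le4\pi$. So Lemma 3.5(1) bounds the cost by $CM^{-1}\sum_I(\sqrt{\mu(I)}-1)_+$.

To estimate this sum, let $I',I''$ be the halves of $I$. Splitting each $\omega_{c_i}(I)$ between them gives $\mu(I)=\mu'+\mu''$, where $\mu'\le\mu(I')$ and $\mu''\le\mu(I'')$. By (2.2), both $\mu'$ and $\mu''$ are at least $c\mu(I)$.

For $\tau>0$, put $\Psi(x)=\min(x,\tau)$. The quantity
$$
\Psi(\mu(I'))+\Psi(\mu(I''))-\Psi(\mu(I))
$$
is nonnegative, and it is at least $c\tau$ when $\mu(I)\ge2\tau$. Its sum over all $I$ telescopes to at most $N$, because $\mu$ has sum at most $N$ on each generation. Hence
$$
\#\{I:\mu(I)\ge2\tau\}\le CN/\tau.
$$
Integration yields $\sum_I(\sqrt{\mu(I)}-1)_+\le CN$. The cost of $(\mathrm C_j)$ is thus at most $CN/M$.

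*Step 5. Choice and order of the parameters.* The families of type $k_j$ are $(\mathrm A_j)$, $(\mathrm C_j)$ and, for $j\ge1$, $(\mathrm B_{j-1})$. Their total cost is at most $C2^j/M$. Fix an absolute $M$ for which this is at most $2^j=k_j-k_{j-1}$. Lemma 3.4 provides one $\alpha$ satisfying all the constraints for all $j$. From now on, $C$ may depend on $M$.

For a given $j$, choose $s$ such that the interior of $\Delta_s$ contains no number $2^ly_i$, $l\in\mathbb Z$. This is possible because each $i$ excludes at most one of the $N+1$ intervals. Let $t_0$ be the midpoint of $\Delta_s$. Then $G_{s,\nu}=G(t_0h,\nu)$ for every dyadic $h$.

Order the zeros of $Q$ by the layers
$$
t_0h\le y_i<2t_0h,\qquad h=\tfrac12,\tfrac14,\ldots,
$$
and by increasing label within each layer. The parameter sequence lists the zeros of $\Theta_0$, beginning with $0$, and then these ordered blocks. It contains $0$ infinitely often, so the TM system is complete.

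Let $V$ be the product of the factors in a nonempty initial segment of the ordered block $Q$. For some $h$ and $\nu$, all zeros of $V$ satisfy $y_i\ge h$, and $W=Q/V$ equals $W_{t_0h,\nu}$ up to a unimodular constant. We shall show that
$$
\|f-P_{\Theta_jV}f\|\le C\epsilon_j. \tag{3.2}
$$
We may assume $\epsilon_j>0$. Put $\Phi=T_Vu_j$. By (2.1), we must prove $\|\Phi\|\le C$.

*Step 6. The estimate for $|z|\le1-h$.* By $(\mathrm A_{j+1})$, the function
$$
P_+(\bar Qu_j)=(\epsilon_{j+1}/\epsilon_j)P_+u_{j+1}
$$
has norm at most $M+1$. Consequently $P_-(\bar Qu_j)=(M+2)v$ and $Dv=0$. Moreover,
$$
\Phi=WP_+(\bar Qu_j)+(M+2)P_+(Wv).
$$

By $(\mathrm B_j)$, we have $|D(Wv)|\le C2^{-\ell/8}$ at the chosen points of the circle $|z|=1-2^\ell h$. The second derivative bound in (2.3) extends this estimate to the whole circle. The maximum principle then gives
$$
|(P_+(Wv))'(z)|\le C2^{-\ell/8}(2^\ell h)^{-1}\qquad(|z|\le1-2^\ell h).
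$$
Integrate along radii, using $|D(Wv)|\le1$ where $h\le1-|z|\le8h$. We obtain
$$
|\Phi(z)|\le C\qquad(|z|\le1-h). \tag{3.3}
$$

*Step 7. The estimate on the circle.* Fix $\zeta=e^{ix}$. Put $\lambda=|V'(\zeta)|$ and $y=\min(h,1/\lambda)$. We claim that $|\Phi((1-y)\zeta)|\le C$. By (3.3), only the case $\lambda h>1$ needs proof.

Write $V(e^{it})=e^{i\theta(t)}$. For $|t-x|\le h$, (2.2) gives $c\lambda\le\theta'(t)\le C\lambda$ and $|\theta''(t)|\le C\lambda/h$.

Let $1/\lambda\le|\sigma|\le h$ and $T=\lambda|\sigma|$. Apart from two end pieces, divide the interval between $x$ and $x+\sigma$ into equal dyadic intervals $I$ satisfying
$$
\tfrac12|\sigma|T^{-2/3}<|I|\le|\sigma|T^{-2/3}.
$$
On each $I$, the phase $\theta$ differs from an affine function by at most $C\lambda|I|^2/h\le CT^{-1/3}$. Since $|I|\le h$, we also have
$$
\mu(I)\ge\frac1{2\pi}\int_I\theta'(t)\,dt\ge cT^{1/3}.
$$
The constraints $(\mathrm C_j)$ and the bound $|\hat u_I|\le1$ imply $|\hat u_I(\xi)|\le C\mu(I)^{-1/4}$ for all $\xi$. Thus the mean of $\bar Vu_j$ on $I$ is at most $CT^{-1/12}$ in modulus. The end pieces have total length at most $2|\sigma|T^{-2/3}$, so
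$$
\Big|\int_x^{x+\sigma}(\bar Vu_j)(e^{it})\,dt\Big|\le C|\sigma|(y/|\sigma|)^{1/12}.
$$
Lemma 2.2 and (3.3) prove the claim.

Finally, apply Lemma 2.1 to $F=P_+u_j$. We have $\|F\|\le M+1$ by $(\mathrm A_j)$, and $T_VF=\Phi$. Since $y\lambda\le1$, the lemma gives $|P_VF(\zeta)|\le C$. Therefore $\|\Phi\|=\|F-P_VF\|\le C$, which proves (3.2).

If $L_n=P_{\Theta_jV}$, then $n<2^{j+3}$, and so $\epsilon_j\le R_{\lfloor n/8\rfloor}(f)$. The remaining initial sums are covered by $(\mathrm A_0)$ and by $\|f-f(0)\|\le2R_0(f)$. □

## 4. Takenaka–Malmquist estimators for continuous densities

### 4.1. Properties of the sums and estimators

Let $E_n(f)$ be the best uniform approximation error of $f$ by trigonometric polynomials of order at most $n$.

**Theorem 4.1.** *For every real $f\in C(\mathbb T)$ there is a complete TM system such that, for all $n\ge0$,*
$$
\|f-S_nf\|\le CE_{\lfloor cn\rfloor}(f),\qquad \Big\|\sum_{k=0}^n|e_k|^2\Big\|\le C(n+1).
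$$

Given independent samples $X_1,\ldots,X_N$ from a density $q$ on $[-\pi,\pi]$, the TM estimator of [2] is
$$
\hat q_{n,N}(x)=\frac1{2\pi N}\sum_{l=1}^N\sum_{|k|\le n}\overline{e_k(e^{iX_l})}\,e_k(e^{ix}).
$$
Its mean is $S_nq$. By orthonormality, its variance is at most $\|q\|(2\pi N)^{-1}\sum_{|k|\le n}|e_k(e^{ix})|^2$. Theorem 4.1 therefore has the following consequence.

**Corollary 4.2.** *For every continuous periodic density $q$ there is a parameter sequence, depending on $q$, such that for all $n,N\ge1$,*
$$
\sup_x\mathbb E|\hat q_{n,N}(x)-q(x)|^2\le C\Big(E_{\lfloor cn\rfloor}(q)^2+\|q\|\frac nN\Big).
$$

The next theorem shows that best rational approximation cannot replace $E_{\lfloor cn\rfloor}$ in Theorem 4.1.

**Theorem 4.3.** *For every $n\ge0$ and $M>0$ there is a real $f\in C(\mathbb T)$, within distance $1$ of a rational function of degree two, such that $\|f-S_kf\|>M$ for all $k\le n$ and all choices of parameters.*

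### 4.2. Proofs of the theorems

For a bounded function $u$ on an interval $I$, put
$$
[u]_I=|I|^{-3/4}\,\|\widehat{u\mathbf 1_I}\|_{L^4(\mathbb R)}.
$$
This is a local version of the Gowers $U^2$ norm. It is unchanged when $u$ is multiplied by $e^{i\xi t}$. We need four further properties.

**(a)** We have $[u]_I\le C\sup|u|$, and $|\int_Eu|\le C|I|[u]_I$ for every subinterval $E$ of $I$. These follow from the Hausdorff–Young inequality and from $\|\widehat{\mathbf 1_E}\|_{4/3}=C|E|^{1/4}$.

**(b)** We have $[\phi u]_I\le C(\sup_I|\phi|+|I|\sup_I|\phi'|)[u]_I$. Indeed, $\phi$ has a compactly supported extension whose Fourier transform has $L^1$ norm bounded by this factor.

**(c)** If $J$ is divided into $d$ equal intervals $I$, then $[u]_J^4\le3d^{-1}\sum_I[u]_I^4$. To see this, number the intervals and expand the fourth power. A term with indices $i_1,\ldots,i_4$ vanishes unless $|i_1+i_2-i_3-i_4|\le1$. Apply the arithmetic–geometric mean inequality to the remaining terms.

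**(d)** If $\sigma$ takes independent uniform signs on these intervals, then $\mathbb E[\sigma u]_J^4\le3d^{-2}\sum_I[u]_I^4$. This follows from $\mathbb E|\sum\sigma_iz_i|^4\le3d\sum|z_i|^4$.

For a finite family $\mathbf u=(u_k)$, set $[\mathbf u]_I^4=\sum_k[u_k]_I^4$. Properties (b)–(d) remain valid for families.

Let $A$ be a large integer and put $n_j=A^{5j}$. Let $\mathcal P_j$ be the partition of $[0,2\pi)$ into $n_j$ equal intervals, and divide each of these into $A$ equal *cells*. Set $K=A^4n_j$ and $h=A/K$.

Given a sign function $\sigma$ that is constant on each cell, let $U$ be the Blaschke product with $U(0)>0$ and with the $K$ zeros
$$
(1-h)e^{it},\qquad e^{iKt}=i\sigma(t).
$$
We call $U$ a *ring of level $j$*. The arguments of its zeros are $\pi/K$-separated. By (2.2), every subproduct $V$ of $U$ satisfies
$$
\|V'\|\le CK,\qquad |V'(e^{it})|\le CA/d, \tag{4.1}
$$
where $d$ is the circular distance from $t$ to the arguments of the zeros of $V$.

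**Lemma 4.4.** *There is an absolute $A$ such that, for every $j$ and every finite family $\mathbf u$ of bounded functions, some ring $U$ of level $j$ satisfies*
$$
\max_{J\in\mathcal P_j}[\bar U\mathbf u]_J^4\le\tfrac14\max_{I\in\mathcal P_{j+1}}[\mathbf u]_I^4.
$$

*Proof.* Normalize the maximum on the right to be $1$. By (c) and (d), we can choose the signs separately on each $J$ so that $[\sigma\mathbf u]_J^4\le9/A$.

If $\sigma$ were constant, the ring would be
$$
i\sigma\,\frac{z^K-i\sigma\rho}{1+i\sigma\rho z^K},\qquad \rho=(1-h)^K\le e^{-A}.
$$
Let $t$ be at distance $d$ from the endpoints of its cell. The actual ring arises from the ring of constant sign $\sigma(t)$ by moving zeros along disjoint arcs in the other cells. These moves change the phase at $t$ by at most $\int_{d\le|s|\le\pi}p_{1-h}(e^{is})\,ds\le Ch/d$. Hence
$$
\phi(t)=\overline{U(e^{it})}+i\sigma(t)e^{-iKt}\quad\text{satisfies}\quad|\phi(t)|\le C(e^{-A}+h/d).
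$$

A cell has length $2\pi A^2h$. So $\sup_I|\phi|\le C/A$ for all but a proportion $C/A$ of the intervals $I\in\mathcal P_{j+1}$ in $J$. On every such $I$, we have $|\phi|\le2$ and $|I|\sup_I|\phi'|\le C/A$. Properties (b) and (c) give $[\phi\mathbf u]_J^4\le C/A$.

By the triangle inequality and modulation invariance, $[\bar U\mathbf u]_J^4\le C/A$. The constant is independent of $A$, so a large $A$ suffices. □

**Proof of Theorem 4.1.** Fix $A$ as in Lemma 4.4, and absorb it into the constants. Put $\epsilon_j=E_{n_j-1}(f)$. Write $f$ as a real trigonometric polynomial of order less than $n_j$ plus $\epsilon_jg_j$, where $g_j$ is real and $\|g_j\|\le1$. Set $g_{-1}=0$ and $\mathbf g_k=(g_{k-1},g_k)$.

We first find rings $U_j$ of level $j$ such that
$$
[\mathbf g_k\overline{U_i\cdots U_{k-1}}]_I^4\le C2^{i-k}\qquad(0\le i\le k,\ I\in\mathcal P_i). \tag{4.2}
$$
For a finite horizon $k^*$, start with $\mathbf u_{k^*}=\mathbf g_{k^*}$ and work backwards. Choose $U_i$ by applying Lemma 4.4 to $\mathbf u_{i+1}$, and let $\mathbf u_i=(\mathbf g_i,\,2^{1/4}\bar U_i\mathbf u_{i+1})$. The numbers $M_i=\max_{I\in\mathcal P_i}[\mathbf u_i]_I^4$ satisfy $M_i\le C+M_{i+1}/2$, so they are uniformly bounded. This proves (4.2) for $k\le k^*$. There are finitely many rings of each level, so a diagonal argument gives (4.2) for all $k$.

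Put $\Theta_j=z^{n_j}U_0\cdots U_{j-1}$. Pass from $\Theta_j$ to $\Theta_{j+1}$ by inserting the zeros of $U_j$ in increasing order of argument, followed by the additional zeros at the origin. The resulting system is complete. Every product $\Theta=b_{a_0}\cdots b_{a_n}$ in this passage satisfies
$$
n_j\le n+1\le Cn_j,\qquad\|\Theta'\|\le Cn_j. \tag{4.3}
$$
Since $\sum_{k\le n}|e_k|^2=|\Theta'|$, the second assertion of the theorem follows.

Define $\delta>0$ by $A^{5\delta}=2^{1/4}$. We claim that every such $\Theta$ satisfies
$$
\Big|\int_Eg_j\bar\Theta\,dt\Big|\le C|E|(n_j|E|)^{-\delta} \tag{4.4}
$$
for every interval $E$ of length at most $2\pi$.

First let $\Theta=z^\nu U_0\cdots U_{k-1}$, with $k=j$ or $j+1$. The derivative of $U_0\cdots U_{i-1}$ is at most $Cn_i$. Thus (4.2), (b) and modulation invariance give $[g_j\bar\Theta]_I\le C2^{(i-k)/4}$ for $I\in\mathcal P_i$, $i\le k$. If $n_j|E|>1$, cover $E$ by at most two intervals of such a partition, of length comparable to $|E|$, and use (a). If $n_j|E|\le1$, the claim is trivial.

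It remains to consider $\Theta=\Theta_jV$, where $V$ contains the zeros of $U_j$ with arguments in $[0,x]$. On this arc, write
$$
g_j\bar\Theta=(g_j\overline{\Theta_jU_j})\,(U_j/V),
$$
and on the complementary arc, write $g_j\bar\Theta=(g_j\bar\Theta_j)\bar V$. In both cases, the first factor satisfies (4.4). By (4.1), the second is unimodular and has derivative at most $C/d(t)$, where $d(t)$ is the circular distance to $\{0,x\}$.

Cut $E$ at $0$ and $x$, and halve each piece. Each resulting interval has an endpoint $t_*$ such that $d(t)\ge|t-t_*|$ throughout it. Integrate by parts, using the primitive of the first factor that vanishes at $t_*$. Since $\int_0^{|E|}s^{-\delta}ds\le C|E|^{1-\delta}$, we obtain (4.4).

Let $\zeta\in\mathbb T$ and $z=(1-1/n_j)\zeta$. Lemma 2.2, with $h=1$, gives $|T_\Theta g_j(z)|\le C$. By Lemma 2.1 and (4.3),
$$
|S_ng_j(\zeta)|\le|2\operatorname{Re}P_+g_j(z)-\langle g_j,1\rangle|+C\le C,
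$$
because the expression inside the second absolute value is the Poisson integral of $g_j$.

As $z^{n_j}$ divides $\Theta$, the operator $S_n$ fixes the trigonometric polynomials of order less than $n_j$. Therefore $\|f-S_nf\|\le C\epsilon_j$. By (4.3), $\epsilon_j\le E_{\lfloor cn\rfloor}(f)$ for a sufficiently small absolute $c$. □

**Proof of Theorem 4.3.** The Riesz projection is unbounded in the uniform norm. We can therefore choose a real $g\in C(\mathbb T)$ with $\|g\|\le1$ and a point $w\in\mathbb D\setminus\{0\}$ such that
$$
|P_+g(w)|>1+(M+1)\big(1+\pi(n+2)\big). \tag{4.5}
$$
Put $f=g+\Lambda(b_w+1/b_w)$, where $\Lambda=M(M+1)(1-|w|^2)^{-1/2}$.

Suppose that $e=f-S_kf$ satisfies $\|e\|\le M$ for some $k\le n$ and some parameters, and let $\Theta=b_{a_0}\cdots b_{a_k}$. Then $P_+e=\Theta T_\Theta e$ and
$$
T_\Theta(e-g)=T_\Theta(f-g)=\Lambda\overline{\Theta(w)}\,b_w+\text{constant}.
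$$
Applying (2.3) at $w$ gives $\Lambda|\Theta(w)|\le M+1$. Hence
$$
|P_+e(w)|\le|\Theta(w)|\,M(1-|w|^2)^{-1/2}\le1.
$$
On the other hand, $b_w\Theta(e-g)\in H^\infty$. Lemma 2.3 yields
$$
\|P_+(e-g)\|\le(M+1)\big(1+\pi(n+2)\big).
$$
The last two estimates contradict (4.5). □

*Remark.* We do not know whether Theorem 3.2 holds with no extra poles and an absolute constant. Also, Corollary 4.2 uses parameters chosen from $q$, so it is an oracle statement. We make no claim for parameters selected from the samples.
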